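# How Many Boundary Pieces Does Robustness Cost? A Sharp Law and Dimension-Free Generalization for ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of affine pieces of the decision boundary has been proposed as a complexity measure for ReLU classifiers, on the evidence of planar experiments. We determine what it controls in high dimension. Our main result is a law of robustness for boundaries: to classify $n$ randomly labelled random points of the unit sphere in $\mathbb R^d$ with margin $\gamma$, order $n\gamma^2$ convex pieces are necessary and sufficient. The bounds match up to a constant when $n$ is polynomial in $d\gamma^2$. Nothing is assumed about depth, width, weights or Lipschitz constant. We also show that a tropical piece count of $k$ gives a generalization bound of order $k/(n\gamma^2)$ under Gaussian input noise, up to logarithms. This rate is optimal and does not involve the dimension. For constant margin, classifiers with $k$ pieces can be learned in polynomial time. Finally, the way of counting matters: merging coplanar cells raises the worst-case capacity from linear to quadratic in $k$, although the law of robustness survives.

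## 1 Background

A classifier is robust at a point when its decision boundary stays away from that point. This is a property of the boundary alone. Yet most theory of robustness and generalization concerns the network function, through its Lipschitz constant, its weight norms or its number of parameters. Many functions share one boundary, and these quantities can differ arbitrarily among them.

Piwek, Klukowski and Hu [2023] therefore proposed to measure the boundary itself. Building on the tropical description of ReLU networks [Zhang et al., 2018], they showed how to count its affine pieces exactly. In two-dimensional experiments, adversarial training and noise injection both lowered the count, and lower counts came with better robustness to Gaussian noise. Their case that this is the proper complexity measure is empirical, and it raises two questions.

1. How many boundary pieces does robustness require?
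2. Does a small count guarantee that robustness on the training set carries over to new data?

Both questions are most pressing in high dimension, where a margin alone guarantees nothing. Random points on a sphere are far apart, so even pure noise can be fitted with constant margin. A proper complexity measure has to detect such a fit.

## 2 Measuring Boundaries and Robustness

Throughout, $d,n\ge2$, $|\cdot|$ is the Euclidean norm, and $g$ is a standard Gaussian vector in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 From Cells to Pieces

**Definition 1.** A *classifier* is a map $h:\mathbb R^d\to\{\pm1\}$ that is constant on the open cells of some finite hyperplane arrangement. Its *boundary* $\partial h$ is the union of the closed facets between cells with opposite labels. We modify $h$ on a null set so that it is locally constant outside $\partial h$. It has *margin* $\gamma$ at $x$ if $\operatorname{dist}(x,\partial h)\ge\gamma$.

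A point lies in $\partial h$ exactly when both labels occupy positive volume in each of its neighbourhoods. A ReLU network $f$ defines the classifier that equals $+1$ where $f>0$.

**Definition 2.** A *labelled diagram* is a finite set of distinct affine functions, each labelled $\pm1$. The *region* of a function is the set on which it is largest, and the diagram classifies a point by the label of its region. The *tropical count* $\tau(h)$ is the least number of facets between oppositely labelled full-dimensional regions, over all diagrams that define $h$.

Piwek et al. write a network as $\max P-\max N$, for finite sets $P,N$ of affine functions. Giving $N$ the label $-1$ and $P\setminus N$ the label $+1$ yields a labelled diagram. Their quantity #Boundary counts all of its facets between opposite labels.

They also remark that their method keeps cells separate even when the cells carry the same affine function. A count that refers only to the boundary should be free to merge cells.

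**Definition 3.** The *geometric count* $\kappa(h)$ is the least $k$ such that $\partial h$ is a union of $k$ closed convex polyhedra of dimension $d-1$, whose pairwise intersections have dimension at most $d-2$. These polyhedra are the *pieces*.

Pieces may cross and need not meet face to face. For every network that defines $h$,
$$\kappa(h)\le\tau(h)\le\#\text{Boundary}.$$

For a distribution of $(x,y)$ with $|x|\le1$ and $y=\pm1$, we use two errors:
$$\mathrm{adv}_\gamma(h)=\mathbb P\big(h(x)\ne y\ \text{ or }\ \operatorname{dist}(x,\partial h)<\gamma\big),\qquad \mathrm{noise}_\sigma(h)=\mathbb P\big(h(x+\sigma g)\ne y\big).$$
A hat denotes the same error for the empirical distribution of a sample. The empirical errors are the objectives of Euclidean adversarial training and of noise injection.

### 2.2 Existing Guarantees

Bubeck, Li and Nagaraj [2021] conjectured a trade-off between the size of a network and its smoothness. Bubeck and Sellke [2021] proved that fitting noise with $p$ polynomially bounded parameters forces a Lipschitz constant of order $\sqrt{nd/p}$, up to logarithms. Shmalo [2026] removed the bound on the weights for two-layer piecewise linear networks, and von Berg et al. [2026] gave versions for classifiers in terms of the size of the hypothesis class. These results measure the model. They do not measure an individual boundary.

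A rank argument, like the one Kim et al. [2025] use for the first hidden layer, gives a lower bound of order $\gamma^2\min(n,d)$ on the number of pieces. It stops growing at $n=d$.

Dimension-free learning through random projection goes back to Arriaga and Vempala [2006]. For convex polyhedra with $k$ facets, Gottlieb et al. [2018] obtained sample bounds of order $k/\gamma^2$, up to logarithms, with the margin measured facet by facet. Klivans and Servedio [2008] and Patel and Vempala [2026] study the running time for convex polyhedra. Chandrasekaran et al. [2024] combine Gaussian noise with random projection for concepts of low intrinsic dimension. We allow arbitrary non-convex decision regions, and we measure only the distance to the boundary.

### 2.3 Contributions

- **A law of robustness for boundaries** (Theorem 9). Fitting random labels with margin $\gamma$ takes $\Theta(n\gamma^2)$ pieces when $n$ is polynomial in $d\gamma^2$. The lower bound holds for the smallest count, $\kappa$.
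- **Dimension-free generalization** (Theorem 14). If $\tau(h)\le k$, then order $k/\gamma^2$ samples suffice up to logarithms, and this is optimal.
- **Efficient learning** (Proposition 15). If $\kappa(h)\le k$, then time $d\cdot k^{O(1/\gamma^2)}$ suffices for constant accuracy. The exponent is optimal for statistical query algorithms.
- **The effect of merging** (Propositions 19 and 20). The worst-case capacity of $\kappa$ is quadratic. Even the number of convex linear regions has superlinear capacity.

## 3 Boundary Complexity and Robustness

We first develop the geometric tools and then state the main results. Longer proofs are in the appendix.

### 3.1 Gaussian Geometry of Pieces

A boundary has no free edges. This limits the complexity of each piece.

**Proposition 4.** *If $\partial h$ is divided into $k$ pieces as in Definition 3, then each piece has at most $k-1$ facets.*

Robustness to noise gives a margin after smoothing [Cohen et al., 2019]. With few pieces there is a converse.

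**Proposition 5.** *If $h$ has margin $\gamma$ at $x$, then*
$$\mathbb P\big(h(x+\sigma g)\neq h(x)\big)\le\kappa(h)\,e^{-\gamma^2/2\sigma^2}.$$

*Proof.* By convexity, each piece lies in a halfspace $\{z:u\cdot(z-x)\ge\gamma\}$ with $|u|=1$. The complement of the union of these halfspaces is convex, contains $x$ and avoids $\partial h$. Hence $h$ is constant on it. Each halfspace contains $x+\sigma g$ with probability at most $e^{-\gamma^2/2\sigma^2}$. ∎

A piece can be very thin, with nearly parallel facets. The next statement shows that if its Gaussian measure is not too small, all the thinness lies in a subspace of small dimension. The proof is in the spirit of the entropic proof of Chang's inequality [Impagliazzo et al., 2014].

**Proposition 6.** *Let $K$ be a convex polyhedron of standard Gaussian measure at least $e^{-L}$, where $L\ge1$, and let $s>0$. There are a point $z_0$ and a linear subspace $W$ with*
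$$|z_0|\le\sqrt{2L},\qquad \dim W\le CLe^{s^2},$$
*such that $z_0+v\in K$ whenever $v\perp W$ and $|v|\le s$.*

### 3.2 The Law of Robustness

**Definition 7.** Points $x_1,\dots,x_n$ are *$M$-spread*, for an integer $M$, if every matrix whose columns are at most $M$ of them has operator norm at most $2$.

Given $h$ and $\gamma$, let $n_+(h)$ be the number of points $x_i$ at which $h$ has margin $\gamma$ and value $+1$. Define $n_-(h)$ likewise.

**Proposition 8.** *Let the points be $M$-spread and let $0<\gamma\le1$. If $\kappa(h)=k\ge1$ and $M\gamma^2\ge C\log^2(8k)$, then*
$$\min\{n_+(h),n_-(h)\}\le \frac{Ck}{\gamma^2}\max\Big\{1,\frac{\log(8k)}{\log(M\gamma^2)}\Big\}.$$

The idea is to join the origin to each point of one class by a randomly shifted segment, which must often cross the boundary. If every piece accounts for only $O(1/\gamma^2)$ points, we are done. Otherwise some piece has substantial Gaussian measure near the origin. That one piece must still keep its distance from all the robustly classified points. Proposition 6 shows that each of its facets can hold off only a few of them, and Proposition 4 bounds the number of facets.

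**Theorem 9 (Law of robustness for boundaries).** *Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. Suppose that $0<\gamma\le1/8$ and $d\gamma^2\ge C\log^3n$, and put*
$$\Lambda=\max\Big\{1,\frac{\log n}{\log(d\gamma^2)}\Big\}.$$

1. *With probability at least $1-1/n$, every classifier satisfies*
$$\kappa(h)\ \ge\ \frac{c\,\gamma^2}{\Lambda}\,\min\{n_+(h),n_-(h)\}.$$
2. *Let the labels be independent of the points. With probability at least $1-1/n$, some classifier with $\tau(h)\le1+128n\gamma^2$ classifies every point correctly with margin $\gamma$.*

The factor $\Lambda$ is bounded when $n$ is polynomial in $d\gamma^2$, and it is always $O(\log n)$. The classifier in part 2 is a single convex polyhedron. So in the polynomial regime, non-convex boundaries save at most a constant factor.

**Corollary 10.** *In Theorem 9, let the labels be independent uniform signs and let $\varepsilon\ge2\sqrt{(\log n)/n}$. With probability at least $1-2/n$, every ReLU network with $\widehat{\mathrm{adv}}_\gamma\le\frac12-\varepsilon$ has*
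$$\#\text{Boundary}\ \ge\ c\,\varepsilon\,n\gamma^2/\Lambda .$$

*Proof.* By Hoeffding's inequality, each label occurs at most $(1+\varepsilon)n/2$ times, except with probability $1/n$. At least $(\frac12+\varepsilon)n$ points are correct with margin $\gamma$, so $n_+$ and $n_-$ are both at least $\varepsilon n/2$. ∎

**Remark 11.** Without a margin, $2\lceil n/d\rceil$ pieces suffice. Enclose the negative points, $d$ at a time, in thin slabs [Baum, 1988], and change the label across each wall. A margin therefore multiplies the required geometric count by at least order $d\gamma^2/\Lambda$ when $n\ge d$.

The law cannot be proved by counting hyperplanes. For two random points $x,x'$, the sum of $\min(x_a^2,x_a'^2)$ over coordinates with opposite signs exceeds a constant, except with probability $e^{-cd}$. If an orthant meets both $\gamma$-balls, this sum is at most $2\gamma^2$. So for a small constant $\gamma$ and $\log n\le cd$, every labelling has a robust boundary inside the $d$ coordinate hyperplanes.

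### 3.3 Generalization

We now allow any distribution on the unit ball. Each count yields a short formula for the classifier. The first is obtained by the editing argument for nearest neighbour rules [Toussaint et al., 1984].

**Proposition 12.** *Let $k\ge1$.*

1. *If $\tau(h)\le k$, there are affine functions $p_1,\dots,p_k,q_1,\dots,q_k$ such that, almost everywhere, $h=+1$ exactly when $\max_ip_i>\max_jq_j$.*
2. *If $\kappa(h)\le k$, then almost everywhere $h$ is, up to sign, the parity of the indicators of $k$ sets, each an intersection of $k$ halfspaces.*

These formulas still have a number of parameters proportional to $d$. Noise removes the dependence, because it can be simulated inside one random subspace, shared by all inputs.

**Proposition 13.** *Let $\sigma>0$, $0<\eta\le1/2$ and $m=\lceil C(\sigma^{-2}+\log(1/\eta))\rceil$. There is a random pair $\omega=(G,u)$, consisting of an $m\times d$ matrix and a map $u$ from the unit ball to $\mathbb R^m$, with the following property. For every $|x|\le1$, the law of $G^\top u(x)$ is within total variation distance $\eta$ of the law of $x+\sigma g$.*

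**Theorem 14.** *Fix $k\ge1$, $\sigma>0$ and $\lambda,\delta\in(0,1]$. With probability at least $1-\delta$ over $n$ independent samples, every classifier with $\tau(h)\le k$ satisfies*
$$\mathrm{noise}_\sigma(h)\le(1+2\lambda)\,\widehat{\mathrm{noise}}_\sigma(h)+C\,\frac{k(\sigma^{-2}+\log n)\log(kn)+\log(1/\delta)}{\lambda n}.$$
*For $0<\gamma\le1$ and $\sigma=\gamma/\sqrt{2\log(kn)}$, this gives*
$$\mathrm{noise}_\sigma(h)\le(1+2\lambda)\,\widehat{\mathrm{adv}}_\gamma(h)+C\,\frac{k\gamma^{-2}\log^2(kn)+\log(1/\delta)}{\lambda n}.$$
*For classifiers with $\kappa(h)\le k$, the same bounds hold with $k^2$ in place of the leading factor $k$.*

The theorem applies to every network with #Boundary at most $k$. It gives a rigorous form to the correlation seen by Piwek et al.: at equal training error, fewer pieces give a stronger guarantee of robustness on new data. The majority vote of $h$ over the noise has ordinary test error at most $2\,\mathrm{noise}_\sigma(h)$.

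### 3.4 Learning

Given a sample, draw independent standard Gumbel variables $\beta_i$. Let $\hat h$ be the classifier of the labelled diagram
$$z\mapsto x_i\cdot z-\tfrac12|x_i|^2+\sigma^2\beta_i\quad\text{with label }y_i,\qquad i=1,\dots,n.$$
This randomly weighted nearest neighbour rule has $\tau(\hat h)\le n^2$ and is evaluated in time $O(nd)$. Its analysis combines the argument of Cover and Hart [1967] with a $\chi^2$ bound for smoothed empirical measures, as in Goldfeld et al. [2020].

**Proposition 15.** *For every classifier $h$,*
$$\mathbb E\,\mathrm{noise}_\sigma(\hat h)\le2\,\mathrm{noise}_\sigma(h)+\big(e^{1/\sigma^2}/n\big)^{1/2}.$$
*In particular, let $0<\varepsilon<1$, $\sigma=\gamma/\sqrt{2\log(k/\varepsilon)}$ and $n\ge\varepsilon^{-2}(k/\varepsilon)^{2/\gamma^2}$. Then the predictor $x\mapsto\hat h(x+\sigma g)$ has expected error at most $2\,\mathrm{adv}_\gamma(h)+3\varepsilon$, for every $h$ with $\kappa(h)\le k$.*

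The two robust training schemes thus behave differently in high dimension. A task that can be solved under noise $\sigma$ can be solved to constant accuracy with $e^{O(1/\sigma^2)}$ pieces, however large the data set. A constant margin gives no such bound, by Theorem 9.

## 4 Extremal Examples

A set is *shattered with margin $\gamma$* by a class if each labelling of it is realised by a member with margin $\gamma$ at every point. If $V\ge2$ points are shattered in this way, then every learner has expected error $\Omega(\min\{1,V/n\})$ on some realisable distribution [Ehrenfeucht et al., 1989].

### 4.1 Sharpness of the Bounds

**Example 16 (the rate).** Let $\gamma\le1/2$ and $t=\lfloor1/(4\gamma^2)\rfloor$. Divide $kt$ orthonormal vectors into $k$ groups of size $t$. Given labels, let $w_j$ be the sum of the negative points in group $j$. The polyhedron $\{z:w_j\cdot z\le\frac12\text{ for all }j\}$ realises the labels with margin $1/(2\sqrt t)\ge\gamma$ and has $\tau\le k$. So the rate $k/(n\gamma^2)$ in Theorem 14 is optimal up to logarithms.

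**Example 17 (the noise at test time).** Take the uniform distribution on the $s^2$ points $e_i+e_j'$ of $\mathbb R^s\times\mathbb R^s$, all labelled $-1$. Let $S$ be the set of pairs in the sample. Label $+1$ the polyhedron
$$z_j'\ge-\tfrac1{10s}\ \text{ for all }j,\qquad z_i+\sum_{j:(i,j)\in S}z_j'\le1.1\ \text{ for all }i .$$
Every unseen point lies in its interior. For $(i,j)\in S$, all its points satisfy $z_i+z_j'\le1.2$. After scaling by $1/\sqrt2$, the classifier has $\tau\le2s$ and $\widehat{\mathrm{adv}}_{0.4}=0$. Yet its test error is at least $1/2$ when $n\le s^2/2$. The left side of Theorem 14 therefore cannot be replaced by the noiseless error of $h$.

**Example 18 (the running time).** Let $t$ be as in Example 16. Use $t$ blocks of coordinates, each indexed by $\{0,1\}^r$. A random point has one uniformly chosen entry $1/\sqrt t$ in each block and is zero elsewhere. Choose a parity $\chi_b$ for each block. Change the label across $z_{b,i}=1/(2\sqrt t)$ whenever $\chi_b(i)=-1$.

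This gives $2^{rt}$ pairwise orthogonal classifiers with margin $\gamma$ and $\kappa\le t2^r$. With $D$ orthogonal targets, a statistical query learner of tolerance $D^{-1/3}$ needs $\Omega(D^{1/3})$ queries [Blum et al., 1994]. For $k\ge\gamma^{-4}$, taking the largest $r$ with $t2^r\le k$ gives $D=k^{\Omega(1/\gamma^2)}$.

### 4.2 The Effect of Merging

The factor $k^2$ for the geometric count in Theorem 14 is real. In this subsection $r\ge2$ and $\gamma_r=1/(10r^{3/2})$.

**Proposition 19.** *Classifiers on $\mathbb R^{2r}$ with $\kappa\le8r2^r$ shatter $4^r$ points of the unit ball with margin $\gamma_r$.*

Thus there are sets of $n$ points on which every labelling can be fitted with $O(\sqrt n\log n)$ pieces and margin $1/\mathrm{polylog}(n)$. In particular, no distribution-free capacity bound for $\kappa$ can give Theorem 9.

The pieces in this construction cross each other. Superlinear capacity also appears if one only merges regions on which the network is the same affine function.

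**Proposition 20.** *The signs of continuous piecewise affine functions on $\mathbb R^{4r}$ with at most $72r8^r$ convex linear regions shatter $16^r$ points of the unit ball with margin $\gamma_r$.*

All such functions are ReLU networks [Arora et al., 2018]. So $q$ convex linear regions can store $q^{4/3}/\mathrm{polylog}(q)$ labels, although their affine functions have only $O(q\log q)$ coefficients.

## 5 Discussion

The boundary piece count meets the main tests of a complexity measure. It detects robustly memorised noise at the optimal rate, it bounds generalization without reference to the dimension or the architecture, and it bounds the time needed to learn. The law of robustness holds for the purely geometric count, whereas linear sample complexity needs the tropical structure.

**Limitations and extensions.** (1) When $n$ is superpolynomial in $d\gamma^2$, Theorem 9 leaves a gap of $\Lambda$. (2) We have not optimised the logarithms in Theorem 14. (3) Our constructions attain the stated values of $\tau$ or $\kappa$. A particular network for the same classifier may have a much larger #Boundary. (4) We do not know whether the exponent $4/3$ in Proposition 20 is optimal.

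**Regularizing the boundary complexity.** Theorem 14 justifies penalising the tropical count together with noise injection or a margin. Example 17 shows that the resulting predictor should be smoothed at test time. The learner of Proposition 15 is efficient, but it may use polynomially more pieces and samples than necessary. Whether an efficient method can achieve the optimal sample size remains open.

## Appendix

We use three standard results.

- **Prékopa's theorem** [1973]. The Gaussian measure of a translate of a convex set is a log-concave function of the translation.
- **Grünbaum's inequality** [Lovász and Vempala, 2007]. A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean.
- **Gaussian matrices** [Vershynin, 2018]. A $d\times M$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt M+t$, except with probability $e^{-t^2/2}$.

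### Proof of Proposition 4

Let $E$ be a facet of a piece $F$, so $\dim E=d-2$. Suppose that no other piece meets $E$ in dimension $d-2$. Then some point $z$ in the relative interior of $E$ lies in no other piece. A small ball around $z$ meets $\partial h$ in half of a $(d-1)$-dimensional disc. The rest of the ball is connected, so $h$ is constant on it. This contradicts $z\in\partial h$.

Hence some piece $F'\ne F$ meets $E$ in dimension $d-2$. The convex set $F\cap F'$ has dimension at most $d-2$, so it has the same affine hull as $E$. Therefore $F'$ determines $E$, and $F$ has at most $k-1$ facets. ∎

### Proof of Proposition 6

Let $\Gamma$ be the standard Gaussian measure. Let $\nu$ be $\Gamma$ conditioned on $K$, and let $z_0\in K$ be the mean of $\nu$. The measure $\nu$ is log-concave, and $\mathrm{KL}(\nu\|\Gamma)=-\log\Gamma(K)\le L$. The variational formula for relative entropy, applied to $z\mapsto z_0\cdot z$, gives $\mathrm{KL}(\nu\|\Gamma)\ge|z_0|^2/2$. Hence $|z_0|^2\le2L$.

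We construct orthonormal vectors $u_1,u_2,\dots$ as follows. Let $W$ be the span of $u_1,\dots,u_{l-1}$. If $z_0+v\in K$ for all $v\perp W$ with $|v|\le s$, stop. Otherwise, for some such $v$, the point $z_0+v$ violates an inequality $a\cdot(z-z_0)\le b$ valid on $K$. Let $a'$ be the projection of $a$ onto $W^\perp$. Then
$$0\le b<a\cdot v\le s|a'|.$$
Put $u_l=a'/|a'|$. On $K$ we have
$$u_l\cdot z\le s+u_l\cdot z_0+\psi_l(z),\qquad \psi_l(z)=-\frac{(a-a')\cdot(z-z_0)}{|a'|}.$$

The affine function $\psi_l$ depends only on the earlier coordinates $u_1\cdot z,\dots,u_{l-1}\cdot z$, and it vanishes at $z_0$. Its coefficients may be huge, but Grünbaum's inequality still gives $\nu(\psi_l\le0)\ge1/e$.

On the event $\psi_l\le0$, the conditional law of $u_l\cdot z$ given the earlier coordinates is supported on $(-\infty,\,s+u_l\cdot z_0]$. Let $T$ denote the upper tail of $N(0,1)$. The relative entropy of this conditional law with respect to $N(0,1)$ is at least
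$$-\log\big(1-T(s+u_l\cdot z_0)\big)\ge T(s+u_l\cdot z_0).$$
If the construction stops after $D$ steps, the chain rule gives
$$L\ge\frac1e\sum_{l=1}^DT(s+u_l\cdot z_0).$$
At most $2L$ indices have $u_l\cdot z_0>1$. Therefore
$$D\le2L+\frac{eL}{T(s+1)}\le CLe^{s^2}.\qquad ∎$$

### Proof of Proposition 8

We first record a consequence of being spread.

$(*)$ *If $W$ is a subspace of dimension $D$ and $4D/r^2<M$, then at most $4D/r^2$ points satisfy $|\Pi_Wx_i|\ge r$.*

Here $\Pi_W$ is the orthogonal projection. Indeed, any set of at most $M$ points has $\sum_i|\Pi_Wx_i|^2\le4D$, so there cannot be $\lfloor4D/r^2\rfloor+1$ such points.

Fix a division of $\partial h$ into $k$ pieces, and put
$$L=\log(8k),\qquad \rho=\gamma/8,\qquad \sigma=\rho/\sqrt{2L}.$$
Choose a label $y$ with $\mathbb P(h(\sigma g)=y)\le1/2$. Let $I$ index the points at which $h$ has margin $\gamma$ and value $y$. It suffices to bound $|I|$.

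For a piece $F$, let $H$ be its hyperplane, $w$ a unit normal, and $\pi$ the orthogonal projection onto $H$. Write $\sigma g=\zeta w+v$ with $v\perp w$, so that $\zeta$ and $v$ are independent. Define
$$q_F(z)=\mathbb P\big(\pi(z)+v\in F\big),\qquad Z_F=\{z:\operatorname{dist}(z,H)\le\rho,\ q_F(z)\ge e^{-L}\}.$$
By Prékopa's theorem, $Z_F$ is convex.

**Step 1: for each $i\in I$, the segment $[0,x_i]$ meets some $Z_F$.**

By Proposition 5, $\mathbb P(h(x_i+\sigma g)=y)\ge1-ke^{-64L}\ge3/4$. So with probability at least $1/4$, the ends of the segment $[\sigma g,\,x_i+\sigma g]$ have different labels. Some piece $F$ therefore meets this segment with probability at least $1/(4k)$. In particular $w\cdot x_i\neq0$.

The line $t\mapsto tx_i+\sigma g$ meets $H$ at a parameter $t(\zeta)$ that depends only on $\zeta$. We have $\operatorname{dist}(t(\zeta)x_i,H)=|\zeta|$, and the point of intersection is $\pi(t(\zeta)x_i)+v$. Since $\mathbb P(|\zeta|>\rho)\le e^{-L}=1/(8k)$,
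$$\mathbb E\Big[\mathbf 1\{0\le t(\zeta)\le1,\ |\zeta|\le\rho\}\;q_F\big(t(\zeta)x_i\big)\Big]\ge\frac1{4k}-\frac1{8k}=e^{-L}.$$
Hence $t_ix_i\in Z_F$ for some $t_i\in[0,1]$. Assign $i$ to this piece.

**Step 2: either $|I|\le64k/\gamma^2$, or some $Z_F$ comes close to the origin.**

Let $m=\lceil64/\gamma^2\rceil\le M$. If every piece is assigned fewer than $m$ indices, then $|I|\le64k/\gamma^2$ and we are done. Otherwise, average $m$ of the points $t_ix_i$ assigned to one piece $F$. By convexity and spreadness, this gives a point
$$\bar z\in Z_F\qquad\text{with}\qquad|\bar z|\le2/\sqrt m\le\gamma/4.$$

**Step 3: this piece can keep its distance from only a few points.**

Put $s^2=\frac14\log\min\{8k,M\gamma^2\}$, so that $s^2\ge1/2$. Apply Proposition 6 to $F$ inside $H$, with origin $\pi(\bar z)$ and unit of length $\sigma$. Add $w$ to the resulting subspace. We obtain a point $z_0$ and a subspace $W\ni w$ of dimension $D\le CLe^{s^2}$ such that
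$$|z_0|\le|\bar z|+\rho+\sigma\sqrt{2L}\le\gamma/2,$$
and
$$z_0+v'\in F\quad\text{whenever }v'\perp W\text{ and }|v'|\le s\sigma.\tag{1}$$

Take $i\in I$ with $|\Pi_Wx_i|<\gamma/2$, and let $x_i'=x_i-\Pi_Wx_i$. The point $z_0+x_i'$ lies in $H$, at distance less than $\gamma$ from $x_i$. By the margin condition it is not in $F$. So it violates one of the facet inequalities $a\cdot(z-z_0)\le b$ of $F$, of which there are at most $k-1$ by Proposition 4.

Let $a'$ be the projection of $a$ onto $W^\perp$. By (1), $b\ge s\sigma|a'|$. Hence
$$a'\cdot x_i=a\cdot x_i'>b\ge s\sigma|a'|,$$
and in particular $a'\ne0$.

Thus each point indexed by $I$ either has a projection of length at least $\gamma/2$ onto $W$, or has a projection of length greater than $s\sigma$ onto one of at most $k-1$ fixed lines. Since $\sigma^2=\gamma^2/(128L)$, statement $(*)$ gives
$$|I|\le\frac{16D}{\gamma^2}+\frac{512\,kL}{s^2\gamma^2}.\tag{2}$$

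To apply $(*)$ we needed $16D<M\gamma^2$ and $512L/s^2<M\gamma^2$. Both follow from $M\gamma^2\ge CL^2$, because $D\le CL(M\gamma^2)^{1/4}$ and $s^2\ge1/2$. Finally,
$$D\le CL(8k)^{1/4}\le Ck,\qquad \frac{L}{s^2}=4\max\Big\{1,\frac{L}{\log(M\gamma^2)}\Big\}.$$
Substituting these into (2) proves the claim. ∎

### Proof of Theorem 9

**The points are spread.** Write $x_i=g_i/|g_i|$ with independent standard Gaussian vectors $g_i$. Let $M=\lfloor c_1d/\log n\rfloor$, where $c_1$ is small enough that $M\le d/100$.

A fixed set of at most $M$ of the $g_i$ forms a matrix of norm at most $1.5\sqrt d$, except with probability $e^{-0.08d}$. There are at most $(n+1)^M\le e^{2c_1d}$ such sets. Also, all $|g_i|\ge0.75\sqrt d$, except with probability $ne^{-cd}$. So the points are $M$-spread with probability at least $1-1/(2n)$.

**Part 1.** Let $k=\kappa(h)$. The cases $k=0$ and $k\ge n$ are trivial. Otherwise $\log(8k)\le4\log n$. The assumption $d\gamma^2\ge C\log^3n$ gives the hypothesis of Proposition 8, and it also gives $M\gamma^2\ge(d\gamma^2)^{1/2}$. The maximum in that proposition is therefore at most $8\Lambda$.

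**Part 2.** We use sums of data points as normal vectors, as in Bubeck, Li and Nagaraj [2021]. Let $t=\lfloor1/(64\gamma^2)\rfloor$, so that $1/(128\gamma^2)\le t\le M$. Condition on the labels, and divide the negative indices into at most $\lceil n/t\rceil$ groups $J$ of size at most $t$. Put $w_J=\sum_{j\in J}x_j$. Then
$$w_J\cdot x_i=\mathbf 1\{i\in J\}+w_{J\setminus\{i\}}\cdot x_i.$$

If the points are spread, both $w_J$ and $w_{J\setminus\{i\}}$ have norm at most $2\sqrt t$. The point $x_i$ is independent of $w_{J\setminus\{i\}}$. By the bound on spherical caps,
$$\mathbb P\Big(|w_{J\setminus\{i\}}|\le2\sqrt t\ \text{ and }\ |w_{J\setminus\{i\}}\cdot x_i|>\tfrac14\Big)\le2e^{-d/(128t)}\le2e^{-d\gamma^2/2}.$$
A union bound over at most $n^2$ pairs $(i,J)$ costs probability at most $1/(2n)$.

On the remaining event, label $+1$ the polyhedron $\{z:w_J\cdot z\le\frac12\text{ for all }J\}$. Every point is then classified correctly with margin $1/(8\sqrt t)\ge\gamma$. The classifier is given by the diagram with the function $0$ labelled $+1$ and the functions $w_J\cdot z-\frac12$ labelled $-1$. So $\tau\le\lceil n/t\rceil\le1+128n\gamma^2$. ∎

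### Proof of Proposition 12

The statement is clear for constant $h$, so assume that $h$ is not constant.

**Part 1.** Take a diagram with at most $k$ facets between opposite labels. Keep only the functions whose full-dimensional regions have such a facet. At most $k$ functions of each label remain.

Let $x$ be generic, and let $\ell$ be the largest remaining function at $x$. Choose a generic point $x'$ inside the original region of $\ell$. The function $\ell$ exceeds every other remaining function at both ends of $[x',x]$, and hence along all of it. So in the original diagram, this segment meets only the region of $\ell$ and regions of deleted functions. It passes from one region to the next through a facet, and every such facet borders a deleted region. The label therefore never changes, and $h(x)$ is the label of $\ell$.

**Part 2.** Fix a point $z_0$ outside the hyperplanes of all the pieces. For almost every $z$, the product $h(z)h(z_0)$ is $(-1)^j$, where $j$ is the number of pieces met by $[z_0,z]$.

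By Proposition 4, a piece has the form $\{a_0=0,\ a_1\le0,\dots,a_{k-1}\le0\}$ for affine functions $a_j$. We may assume that $a_0(z_0)<0$. After adding multiples of $a_0$, we may also assume that $a_j(z_0)=0$ for $j\ge1$. Then $[z_0,z]$ meets the piece exactly when $a_0(z)\ge0$ and $a_j(z)\le0$ for all $j\ge1$. ∎

### Proof of Proposition 13

Let $G$ have independent standard Gaussian entries, and let $\zeta\sim N(0,1)$ be independent of $G$. Write $x=|x|e$ with $|e|=1$, using a fixed $e$ when $x=0$. Put $\xi=Ge$ and $G'=G-\xi e^\top$. These are independent.

Choose $u(x)\in\mathbb R^m$ as a measurable function of $(x,\xi,\zeta)$ such that $|u(x)|=\sigma$, and such that
$$u(x)\cdot\xi=|x|+\sigma\zeta\qquad\text{whenever }\big||x|+\sigma\zeta\big|\le\sigma|\xi|.$$
This is possible because $m\ge2$.

Given $(\xi,\zeta)$, the vector $G'^\top u(x)$ has law $N(0,\sigma^2(I-ee^\top))$. Therefore
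$$(|x|+\sigma\zeta)\,e+G'^\top u(x)$$
has exactly the law of $x+\sigma g$. It equals $G^\top u(x)$ unless $|\xi|<1/\sigma+|\zeta|$. Since $1/\sigma\le\sqrt m/4$, that event has probability at most
$$\mathbb P\big(|\xi|<\sqrt m/2\big)+\mathbb P\big(|\zeta|>\sqrt m/4\big)\le2e^{-cm}\le\eta.\qquad ∎$$

### Proof of Theorem 14

Replace each $h$ by its formula from Proposition 12. This changes neither of the noisy errors. Take $\omega=(G,u)$ from Proposition 13 with $\eta=1/n$, independently of the sample.

For fixed $\omega$, consider the loss
$$\ell_h(x,y)=\mathbf 1\{h(G^\top u(x))\ne y\}.$$
Let $A_\omega(h)$ be its mean and $\hat A_\omega(h)$ its sample mean. Their averages over $\omega$ are within $1/n$ of $\mathrm{noise}_\sigma(h)$ and $\widehat{\mathrm{noise}}_\sigma(h)$, respectively.

An affine function composed with $G^\top$ has only $m+1$ coefficients. Put $K=k$ for the tropical count and $K=k^2$ for the geometric count. On any $2n$ examples, the losses are determined by a global sign and by $2nk^2$ linear inequalities in at most $2K(m+1)$ coefficients. By Sauer's lemma, the number of loss patterns is at most
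$$B=2\,(2nk^2+1)^{2K(m+1)},\qquad\text{so}\qquad\log B\le CK(\sigma^{-2}+\log n)\log(kn).$$

Define
$$\Psi_\omega(h)=\lambda\big(A_\omega(h)-\hat A_\omega(h)\big)-\tfrac{\lambda^2}2\big(A_\omega(h)+\hat A_\omega(h)\big).$$
Introduce an independent second sample, and write $\ell_i,\ell_i'$ for the losses on the two samples. For fixed $\omega$, Jensen's inequality gives
$$\mathbb E\sup_he^{n\Psi_\omega(h)}\le\mathbb E\sup_h\prod_{i=1}^n\exp\Big(\lambda(\ell_i'-\ell_i)-\tfrac{\lambda^2}2(\ell_i'+\ell_i)\Big).$$
Swap the $i$-th members of the two samples independently with probability $1/2$. For a fixed loss pattern each factor has mean at most $1$, because $e^{-\lambda^2/2}\cosh\lambda\le1$. So the right side is at most $B$.

Applying Jensen's inequality in $\omega$ gives $\mathbb E\sup_h\exp(n\,\mathbb E_\omega\Psi_\omega(h))\le B$. By Markov's inequality, with probability at least $1-\delta$, every $h$ satisfies
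$$\big(1-\tfrac\lambda2\big)\,\mathbb E_\omega A_\omega(h)\le\big(1+\tfrac\lambda2\big)\,\mathbb E_\omega\hat A_\omega(h)+\frac{\log(B/\delta)}{\lambda n}.$$
Since $(1+\lambda/2)/(1-\lambda/2)\le1+2\lambda$, the first bound follows.

For $\sigma=\gamma/\sqrt{2\log(kn)}$, Proposition 5 gives $\widehat{\mathrm{noise}}_\sigma(h)\le\widehat{\mathrm{adv}}_\gamma(h)+1/n$. This proves the second bound. ∎

### Proof of Proposition 15

Let $\varphi$ be the density of $\sigma g$. Put
$$\hat p_\pm(z)=\frac1n\sum_{i:\,y_i=\pm1}\varphi(z-x_i),\qquad p_\pm=\mathbb E\hat p_\pm.$$
For fixed $z$, the Gumbel variables make the $i$-th function largest with probability proportional to $\varphi(z-x_i)$. Hence
$$\mathbb E_\beta\,\widehat{\mathrm{noise}}_\sigma(\hat h)=\int\frac{2\hat p_+\hat p_-}{\hat p_++\hat p_-}\le2\int\min\{\hat p_+,\hat p_-\}\le2\,\widehat{\mathrm{noise}}_\sigma(h).$$

The true and empirical noisy errors of any classifier differ by at most the total variation distance $\frac12\sum_\pm\int|\hat p_\pm-p_\pm|$. By the Cauchy–Schwarz inequality,
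$$\Big(\mathbb E\int|\hat p_\pm-p_\pm|\Big)^2\le\int\frac{\operatorname{Var}\hat p_\pm(z)}{\varphi(z)}\,dz\le\frac1n\,\mathbb E\int\frac{\varphi(z-x)^2}{\varphi(z)}\,dz=\frac{\mathbb E\,e^{|x|^2/\sigma^2}}n\le\frac{e^{1/\sigma^2}}n.$$
Taking expectations over the sample proves the first claim. For the stated $\sigma$, Proposition 5 gives $\mathrm{noise}_\sigma(h)\le\mathrm{adv}_\gamma(h)+\varepsilon$, which proves the second. ∎

### Proof of Proposition 19

Let $Q=[0,1]^r$ have vertex set $V$. For $u\in V$, define
$$t_u(z)=\tfrac15-\|z-u\|_1,\qquad\Delta_u=\{z\in Q:t_u(z)\ge0\}.$$
Each $t_u$ is affine on $Q$, and the corners $\Delta_u$ are disjoint. For $S\subseteq V$, let $Q_S=\{z\in Q:t_u(z)\le0\text{ for all }u\in S\}$, which is convex. Let $a_u\in Q$ differ from $u$ by $1/(10r)$ in every coordinate. The ball of radius $1/(10r)$ around $a_u$ lies in $\Delta_u$.

Given $\mathcal S\subseteq V^2$, label $+1$ the points that lie in an odd number of the sets
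$$Q\times Q,\qquad Q_V\times Q_V,\qquad\Delta_u\times\Delta_v\quad\big((u,v)\in\mathcal S\big).$$
The point $(a_u,a_v)$ is negative exactly when $(u,v)\in\mathcal S$, and it has margin $1/(10r)$. After centring and dividing by $\sqrt r$, these $4^r$ points lie in the unit ball and have margin $\gamma_r$.

The boundary is the sum modulo $2$ of the boundaries of the listed sets. Write $S(u)=\{v:(u,v)\in\mathcal S\}$. The part of the boundary whose hyperplanes involve the first factor consists of the following convex pieces:

- $\{z\in Q:t_u(z)=0\}\times Q_{V\setminus S(u)}$, for each $u\in V$;
- $(\phi\cap\Delta_u)\times Q_{S(u)}$, for each facet $\phi$ of $Q$ and each vertex $u\in\phi$;
- $(\phi\cap Q_V)\times\Delta_v$, for each facet $\phi$ of $Q$ and each $v\in V$.

These are $(3r+1)2^r$ pieces, and coplanar ones have disjoint relative interiors. The second factor contributes as many, so $\kappa\le8r2^r$. ∎

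### Proof of Proposition 20

Keep the notation of the previous proof, and let $t=\max_ut_u$. This function is convex on $Q$ and is at most $1/5$. If $t_u(z)\ge-1/5$, then $u$ is the unique vertex nearest to $z$, and $t(z)=t_u(z)$.

On $Q^4$, put
$$A=t(z_1),\qquad B=-t(z_2),\qquad A'=t(z_3),\qquad B'=-t(z_4).$$
For $\mathcal S\subseteq V^4$, define the continuous function
$$f=\max\{\min(A,B),\min(A',B')\}+\sum_{u\in\mathcal S}\Big(\min\{t_{u_1}(z_1),t_{u_3}(z_3)\}+\min\{t_{u_2}(z_2),t_{u_4}(z_4)\}\Big)_+.$$

The summand indexed by $u$ is positive exactly when $u$ is the tuple of nearest vertices and $\min(A,A')>\max(B,B')$. In that case it raises the value from $\max(B,B')$ to $\min(A,A')$. So inside $\Delta_{u_1}\times\dots\times\Delta_{u_4}$, the function $f$ is positive if $u\in\mathcal S$ and negative otherwise. The points $(a_{u_1},\dots,a_{u_4})$ are thus shattered with margin $1/(10r)$.

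To count regions, let $u$ denote the tuple of vertices nearest to $z$. Up to null sets, the set where $f$ equals $A$ or $B$ divides into the four cases below. We subdivide each case further by fixing the listed indices.

| Value of $f$ | Conditions | Indices fixed |
|---|---|---|
| $A$ | $A'\le A\le B$ | $u_1$ |
| $A$ | $B'\le A\le A'$, and ($A\le B$ or $u\in\mathcal S$) | $u_1,u_3,u_4$ |
| $B$ | $A'\le B\le\min(A,B')$ | $u_1,u_2$ |
| $B$ | $B'\le B\le A$, and ($A'\le B$ or $u\notin\mathcal S$) | $u_1,u_2,u_4$ |

Fixing an index is a convex condition, and it makes the corresponding function affine. The first and third rows then describe convex sets, because $A,A'$ are convex and $B,B'$ are concave.

In the second row, the alternative is equivalent to the linear inequalities
$$A\le-t_v(z_2)\qquad\text{for every }v\text{ with }(u_1,v,u_3,u_4)\notin\mathcal S.$$
Indeed, if one of them fails then $t_v(z_2)>-1/5$, so $v=u_2$. In the same way, the alternative in the fourth row is equivalent to
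$$t_v(z_3)\le B\qquad\text{for every }v\text{ with }(u_1,u_2,v,u_4)\in\mathcal S.$$
So all these sets are convex, and $f$ is affine on each. Exchanging $(A,B)$ with $(A',B')$ covers the rest of $Q^4$. There are at most $8\cdot8^r$ regions in total.

Move the centre of $Q^4$ to the origin, and extend $f$ outward from the surface of the cube by positive homogeneity. The cube has $8r$ facets, so each region gives rise to at most $8r$ further convex linear regions. The total is at most $72r8^r$. Dividing all lengths by $\sqrt r$ puts the shattered points in the unit ball with margin $\gamma_r$. ∎
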